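\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=.6ex,leftmargin=5ex}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cons}{cons}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{On the Role of Block Size in Coordinate Minimization\\
of Random Sparse Piecewise-Affine Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

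\begin{abstract}
Block-coordinate minimization of a maximum of affine functions can get stuck
at a point that is not a minimizer. For blocks of size one, such points are
described by Werner's sign relaxation of the optimality condition. We determine
how much larger blocks help when the active gradients are about $\alpha n$
independent random vectors in $\R^n$, each with $k\ge3$ independent symmetric
non-zero entries at random positions. Take any family of subexponentially many
blocks that covers the coordinates and is chosen independently of the gradients,
and let its largest block contain a fraction $\beta\in(0,1)$ of the coordinates.
We give an explicit threshold $\alpha_k(\beta)$ such that, with high probability,
non-increasing block updates can lower the objective if $\alpha<\alpha_k(\beta)$
and cannot if $\alpha>\alpha_k(\beta)$. The threshold is constant for
small~$\beta$. For $k=3$, blocks containing $80\%$ of all coordinates have the
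same threshold as single coordinates, $1.637$, although the objective remains
unbounded from below up to $1.836$.
\end{abstract}

\section{Introduction}

{\em Block-coordinate minimization\/} improves a point by repeatedly changing the
variables in one block, a subset of the coordinates, and leaving the others
alone. On a non-differentiable convex function it may reach a point from which no
sequence of non-increasing block updates lowers the objective. We call such a
point a {\em trap}. A trap need not be a minimizer.

The method is nevertheless a standard tool for large sparse linear programs.
Max-sum diffusion~\cite{Werner07} and TRW-S~\cite{Kolmogorov06} apply it to
relaxations of MAP inference, often with good results~\cite{Kappes15}.
Werner~\cite{Werner17} studied it for an arbitrary maximum of affine functions
and blocks of size one. He showed that the obstacle to progress is a
{\em sign relaxation\/} of the condition $0\in\partial f(x)$, which depends only
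on the signs of the active gradients. Later work extended this description to
general blocks~\cite{WPD20,DW20} and proved that bounded iterates of his
algorithm converge~\cite{VW24}. These results say what a trap is. They do not say
how far the relaxation typically is from the true condition.

The natural remedy for traps is to enlarge the blocks. Single coordinates give
the sign relaxation, and one block containing all coordinates gives the true
optimality condition. We ask what happens in between: how large must the blocks
be before they help, and does it help to use many overlapping ones?

We answer both questions for a point whose active gradients are about $\alpha n$
independent random $k$-sparse vectors with independent symmetric entries,
$k\ge3$. Let the blocks cover the coordinates and be chosen independently of the
gradients. There may be up to $e^{\kappa n}$ of them, for a small $\kappa>0$.
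Then only the size $\beta n$ of the largest block matters. For $0<\beta<1$, the
point becomes a trap at an explicit density $\alpha_k(\beta)$
(Theorem~\ref{th:main}). Above this density, all the blocks together discard only
$o(n)$ more gradients than the sign relaxation does. The function $\alpha_k$ is
constant near zero, so up to a critical size the blocks gain nothing at all. For
$k=3$ this size is at least $4n/5$. On the other hand, for every $\beta<1$ there
is an interval of densities in which the point is a trap while the objective is
unbounded from below.

The two ends of the curve $\alpha_k$ are familiar numbers. If sign vectors are
read as clauses, enforcing sign consistency is the pure literal rule, and
$\alpha_k(0)$ is its threshold for random $k$-SAT~\cite{BFU93,Molloy05}. The
value $\alpha_k(1)$ is twice the threshold for linear dependence of sparse
vectors~\cite{PS16,CEGHR}. Such a doubling is what the classical formulas of
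Wendel, Cover and Winder~\cite{Wendel62,Cover65,Winder66} suggest; see
also~\cite{Tikhomirov23}. Our contribution is the curve between the ends and its
validity for exponentially many blocks at once. To our knowledge, no threshold
was known for blocks of intermediate size. The difficulty is that every block
update is a linear program of size proportional to~$n$, and an unbounded number
of them is solved on the same random matrix. A different iteration of linear
programs, for the binary perceptron, was recently analyzed in~\cite{ZL26}.

The proof has three steps. We first solve a single block, by comparing a random
cone with a random subspace. We then couple this block to the remaining
coordinates by a version of Kim's cut-off line procedure~\cite{Kim06}. Finally,
we show that the small gains made in different blocks cannot accumulate.

\section{Block Relaxations of the Optimality Condition}

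Let $A$ be a matrix with rows $a_1^T,\dots,a_m^T$, let $b\in\R^m$, and consider
\[
f(x)=\max(Ax+b)=\max_{i\in[m]}(a_i^Tx+b_i),\qquad x\in\R^n .
\]
A row is {\em active\/} at~$x$ if it attains the maximum. Recall that $f$ is
bounded from below iff $0\in\conv\{a_1,\dots,a_m\}$.

A {\em block\/} is a set $U\subseteq[n]$. By $\cB$ we always denote a family of
blocks whose union is~$[n]$. A {\em move\/} replaces $x$ by $x+d$, where $d$ is
supported in a block of $\cB$ and $f(x+d)\le f(x)$. Exact block minimization is a
move, whatever rule is used to choose the minimizer. A point is a
{\em $\cB$-trap\/} if no finite sequence of moves from it decreases~$f$.

\begin{definition}
A set $I\subseteq[m]$ is {\em consistent in a block\/}~$U$ if every $d$ supported
in~$U$ that satisfies $a_i^Td\le0$ for all $i\in I$ satisfies $a_i^Td=0$ for all
$i\in I$. It is {\em $\cB$-consistent\/} if it is consistent in every block
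of~$\cB$.
\end{definition}

Consistency is preserved by unions. Hence every $I$ has a greatest
$\cB$-consistent subset, $\cons_\cB I$, and a greatest subset consistent in~$U$,
$\cons_UI$. Let $a^U$ denote the restriction of a vector $a$ to~$U$. By Stiemke's
lemma, $I$ is consistent in~$U$ iff $\sum_{i\in I}\lambda_ia_i^U=0$ for some
strictly positive~$\lambda$. Therefore
\begin{equation}
\cons_UI=\bigl\{\,i\in I\mid -a_i^U\in\cone\{a_l^U\mid l\in I\}\,\bigr\}.
\label{eq:consU}
\end{equation}

A set is consistent in $\{j\}$ iff its entries in column~$j$ are all zero or
include both signs. Thus the family of all singletons gives the sign relaxation
of~\cite{Werner17}. For this family we say {\em sign-consistent\/} and write
$\cons I$. Consistency in a block implies consistency in its subsets, so
$\cons_\cB I\subseteq\cons I$.

The following fact is essentially known~\cite{Werner17,DW20}.

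\begin{proposition}
\label{th:trap}
Let $I$ be the set of rows active at~$x$. Then $x$ is a $\cB$-trap iff
$\cons_\cB I\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $J=\cons_\cB I\ne\emptyset$. A move $d$ satisfies $a_i^Td\le0$ on~$J$, hence
$a_i^Td=0$ on~$J$. So the rows of~$J$ keep their value and stay active, and this
repeats after every move.

Let $\cons_\cB I=\emptyset$. Then some $d$ violates the consistency of~$I$ in
some block. A short step along~$d$ is a move. It either decreases~$f$ or replaces
$I$ by a proper subset, which again has no non-empty $\cB$-consistent subset.
After at most $m$ such moves, $f$ has decreased.
\end{proof}

\section{The Threshold Function}

Fix $k\ge3$. For $0<q<1$ put
\[
h(q)=-\ln(1-q),\qquad g(q)=\int_0^qh=q+(1-q)\ln(1-q),\qquad
\rho(q)=\frac{2h(q)}{kq^{k-1}},
\]
with $g(0)=0$ and $g(1)=1$. Expanding $h$ in its power series shows that $\rho$
is a strictly convex function of $\ln q$ that tends to infinity at both ends. Let
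$q_0$ be its minimizer. For $\alpha\ge\rho(q_0)$, let $q(\alpha)$ be the greatest
solution of $\rho(q)=\alpha$. Differentiating $\rho$ gives
\begin{equation}
(k-1)\,\frac{(1-q)h(q)}{q}<1\quad\Longleftrightarrow\quad q>q_0 .
\label{eq:subcrit}
\end{equation}
For $\beta,r\in[0,1]$ define
\begin{equation}
\Psi(q,\beta,r)=\int_r^1\Bigl[(1-\beta+\beta x)^{k-1}-\frac{h(qx)}{h(q)}\Bigr]dx .
\label{eq:Psi}
\end{equation}

\begin{definition}
Let $q_k(\beta)$ be the least $q\in[q_0,1)$ such that $\Psi(q,\beta,r)\ge0$ for
all $r\in[0,1]$. The {\em block threshold\/} is
$\alpha_k(\beta)=\rho(q_k(\beta))$.
\end{definition}

We have $h(qx)/h(q)=\sum_{j\ge1}w_jx^j$, where the weights $w_j=q^j/(jh(q))$ sum
to one. The derivative of this sum with respect to $\ln q$ is the covariance of
$j$ and $x^j$ under~$w$, which is negative for $0<x<1$. Hence, for $r<1$, the
function $\Psi$ is strictly increasing in~$q$. It is also strictly decreasing
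in~$\beta$. Part~(a) below shows that the condition in the definition can be met
for $\beta=1$, and so for every~$\beta$.

\begin{proposition}
\label{th:curve}
The function $\alpha_k$ is non-decreasing and has the following properties.
\begin{itemize}
\item[(a)] $\alpha_k(1)=2\min_{0<p\le1}g(p)/p^k$.
\item[(b)] $\alpha_k(\beta)<\alpha_k(1)$ for $\beta<1$, and
$\alpha_k(\beta)\to\alpha_k(1)$ as $\beta\to1$.
\item[(c)] $\alpha_k(\beta)=\rho(q_0)$ for $\beta\le1/(k-1)$. For $k=3$, this
holds for all $\beta\le4/5$.
\item[(d)] For fixed $\beta\in(0,1]$, $\alpha_k(\beta)\to2\beta$ as $k\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
Monotonicity follows from that of~$\Psi$.

(a) Let $q\ge q_0$ and $\Phi(p)=\frac12\rho(q)p^k-g(p)$. Then
$qh(q)\Psi(q,1,r)=\Phi(q)-\Phi(qr)$, and $\Phi'(p)$ has the sign of
$\rho(q)-\rho(p)$. For $q=q_0$, the function $\Phi$ is strictly decreasing, so
$q_k(1)>q_0$. For $q>q_0$, it decreases, then increases up to~$q$, and then
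decreases again. Thus $\Psi(q,1,\cdot)\ge0$ iff $\Phi(q)\ge0$, which holds iff
$\Phi(p)\ge0$ for some $p>0$.

(b) Let $\beta<1$ and $q=q_k(1)$. Then $\Psi(q,\beta,r)>0$ for $r<1$. The
integrand in~\eqref{eq:Psi} vanishes at $x=1$, and its derivative there is
negative by~\eqref{eq:subcrit}. So after a small decrease of~$q$, the integrand
is still non-negative on a fixed interval $[x_0,1]$ and $\Psi$ is still positive
on $[0,x_0]$. This gives $q_k(\beta)<q_k(1)$. Conversely, if $q_0\le q<q_k(1)$,
then $\Psi(q,1,r)<0$ for some~$r$, and this remains true for $\beta$ close to~1.

(c) If $\beta\le1/(k-1)$, Bernoulli's inequality gives
$(1-\beta+\beta x)^{k-1}\ge x\ge h(qx)/h(q)$. Now let $k=3$. By
\eqref{eq:subcrit}, $q_0>0.715$. At $q=0.715$, the first three partial sums of
the weights $w_j$ are at most $0.57$, $0.78$ and $0.88$. Hence
\[
h(q_0x)/h(q_0)\le0.57x+0.21x^2+0.10x^3+0.12x^4\qquad(0\le x\le1).
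\]
Integration yields
$\Psi(q_0,\frac45,r)\ge(1-r)^2(28-64r+219r^2+72r^3)/3000\ge0$.

(d) Fix $c>0$ and let $q=q(2c)$. For large $k$ we have $\rho(1-1/k)<2c$, so
$q>1-1/k$ and $h(q)=ckq^{k-1}\ge ck/e$. It follows that $q^k\to1$ and
$h(q)\sim ck$. We have
\[
\Psi(q,\beta,r)=\frac{1-(1-\beta+\beta r)^k}{k\beta}-\frac{g(q)-g(qr)}{qh(q)} .
\]
If $c<\beta$, this is negative at $r=0$ for large~$k$. If $c>\beta$, choose
$R\ge1$ with $(1-e^{-\beta R})/\beta>1/c$. For large~$k$, we then have $\Psi>0$
for $r\le1-R/k$, and it suffices to show that the integrand is non-negative on
$[1-R/k,1]$. Put $x_0=1-1/(2k)$. On $[1-R/k,x_0]$, its first term is bounded away
from zero and its second term is at most $\ln(2k)/h(q)\to0$. On $[x_0,1]$,
convexity gives $h(qx)/h(q)\le1-k(1-x)\le(1-\beta+\beta x)^{k-1}$.
\end{proof}

\section{Block-Coordinate Minimization on Random Sparse Matrices}

Fix $k\ge3$, a density $\alpha>0$, and a symmetric random variable $\xi$ that is
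never zero. It may be discrete, such as a random sign. Draw a Poisson number,
with mean $\alpha n$, of independent vectors
\begin{equation}
\xi_1e_{j_1}+\dots+\xi_ke_{j_k},
\label{eq:row}
\end{equation}
where the $j_l$ are uniform in $[n]$, the $\xi_l$ are copies of~$\xi$, and all
are independent. Discard the vectors with a repeated index, whose expected number
is bounded. The remaining vectors are the rows of~$A$. An event holds
{\em with high probability\/} (w.h.p.) if its probability tends to one as
$n\to\infty$.

\begin{theorem}
\label{th:main}
Let $0<\beta<1$. For each~$n$, let $\cB$ be a family of blocks that covers $[n]$
and is chosen independently of~$A$.
\begin{itemize}
\item[(a)] Let $\alpha<\alpha_k(\beta)$. If some block of $\cB$ has at least
$\lfloor\beta n\rfloor$ elements, then w.h.p.\ $\cons_\cB[m]=\emptyset$.
\item[(b)] Let $\alpha>\alpha_k(\beta)$. There is $\kappa>0$, not depending on
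$n$ or~$\cB$, with the following property. If $\cB$ has at most $e^{\kappa n}$
blocks, each with at most $\beta n$ elements, then w.h.p.\ both $\cons_\cB[m]$
and its superset $\cons[m]$ have $(\alpha q(\alpha)^k+o(1))\,n$ elements.
\end{itemize}
\end{theorem}

\begin{proof}
See the appendix.
\end{proof}

By Proposition~\ref{th:trap}, the theorem decides whether a point is a trap
whenever its active gradients are distributed as the rows of~$A$. The inactive
affine functions play no role.

The origin of~\eqref{eq:Psi} is as follows. Sign consistency stops at a local
maximum $q$ of the function $\frac\alpha2p^k-g(p)$. Solving a block exactly
maximizes this potential globally, but only over the fraction $\beta$ of the
coordinates that lie in the block. The condition $\Psi\ge0$ says that this
partial maximization finds nothing better than~$q$. It is a partial version of
the Maxwell construction of coding theory~\cite{MMU08}.

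\begin{corollary}
\label{th:cor}
Let $0<\beta<1$ and $\alpha_k(\beta)<\alpha<\alpha_k(1)$, and let $\cB$ be as in
Theorem~\ref{th:main}(b).
\begin{itemize}
\item[(a)] W.h.p.\ the function $\max(Ax)$ is unbounded from below and the origin
is a $\cB$-trap.
\item[(b)] If moreover $\alpha<\alpha_k(1)/2$, then w.h.p., for every $b\in\R^m$
and $z\in\R$, the function $\max(Ax+b)$ is unbounded from below and has a
$\cB$-trap with value~$z$.
\end{itemize}
\end{corollary}

\begin{proof}
By Proposition~\ref{th:curve}(b), $\alpha<\alpha_k(\beta')$ for some $\beta'<1$.
If a convex combination of the rows were zero, its support would be consistent in
every block. Theorem~\ref{th:main}(a), applied with~$\beta'$, excludes this
w.h.p. So the functions are unbounded. By Theorem~\ref{th:main}(b), every point
at which all rows are active is a trap. In~(a), the origin is such a point.
In~(b), the rows are w.h.p.\ linearly independent by
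Proposition~\ref{th:small}(b), so some $x$ satisfies $a_i^Tx+b_i=z$ for all~$i$.
\end{proof}

\begin{example}
For $k=3$ we have $\alpha_3(\beta)\approx1.637$ for all $\beta\le0.8$, whereas
$\alpha_3(1)\approx1.836$. Consider a method that in each iteration draws a fresh
random set of $80\%$ of the coordinates and minimizes over it exactly. Below
density $1.637$, single coordinates already lower $\max(Ax)$ from the origin.
Above it, w.h.p.\ this method makes no progress in exponentially many iterations.
Numerically, the constant part of the curve ends at $\beta\approx0.83$, and
$\alpha_3(0.9)\approx1.68$.
\end{example}

\begin{example}
If $\delta>0$ is small, then $[n]$ has fewer than $e^{\kappa n}$ subsets with at
most $\delta n$ elements, and all of them can be put in~$\cB$. So for every
$\alpha>\alpha_k(0)$ there is $\delta>0$ such that w.h.p.\ the trap resists
blocks of size $\delta n$, even if they are selected after inspecting~$A$.
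\end{example}

\begin{example}
Let $\beta<1/2$ and $2\beta<\alpha<1$. By Proposition~\ref{th:curve}(d),
Corollary~\ref{th:cor}(b) applies for all large~$k$. In this range, traps exist
for all offsets~$b$, including generic ones.
\end{example}

Theorem~\ref{th:main} does not say which point is reached from an arbitrary
starting point, and it does not cover large blocks that are adapted to~$A$. It
also relies on the positions of the entries being unstructured. Spatial structure
can change the thresholds of local algorithms considerably~\cite{HMU13}.

\appendix

\section{Proof of Theorem~\ref{th:main}}

We call an event {\em exponentially likely\/} if, for some $c>0$, it fails with
probability at most $e^{-cn}$ for all large~$n$. In \S\ref{sec:cones}, $N$ takes
the place of~$n$.

It is convenient to keep the rows~\eqref{eq:row} that have a repeated index. In
this {\em unrestricted model}, the probability that there are no such rows is
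bounded away from zero. Conditioning on this event gives the distribution of~$A$.
So events that are exponentially likely, or hold w.h.p., remain so for~$A$.

We often use the Mecke formula. For a Poisson sample $X$ with expected size~$M$,
the expected number of $d$-element subsets $D\subseteq X$ such that
$(D,X\setminus D)$ has a given property is $M^d/d!$ times the probability that
$(D',X)$ has it, where $D'$ consists of $d$ fresh independent points.

\subsection{Random Subspaces and Random Cones}
\label{sec:cones}

A random vector of {\em arity\/} $i$ in $\R^N$ is
$\xi_1e_{j_1}+\dots+\xi_ie_{j_i}$, with independent uniform indices and
independent copies of~$\xi$. Let $\mu_i$ be its distribution. For
$\gamma\in[0,\infty)^k$, the sample $\cE(\gamma)$ contains, independently for
each $i\in[k]$, a Poisson number of such vectors with mean $\gamma_iN$. We allow
$\gamma$ to depend on~$N$ provided that it converges, and we use the same letter
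for the limit. Let
\begin{equation}
F(\gamma)=\max_{0\le p\le1}\Bigl(\sum_{i=1}^k\gamma_ip^i-g(p)\Bigr),
\label{eq:F}
\end{equation}
and let $p^-$ and $p^+$ be the least and the greatest maximizer. The function $F$
is convex, with left and right derivatives $(p^-)^i$ and $(p^+)^i$ in~$\gamma_i$.
When $\gamma$ is perturbed slightly, every maximizer is close to an unperturbed
one.

The next proposition rests on the rank formula for sparse matrices, proved
in~\cite{CEGHR} for a slightly different model. We include a proof for our model.
It uses the convexity observed in~\cite{DRY11}, the pinning idea of~\cite{CEGHR},
and the Hamilton--Jacobi viewpoint of~\cite{CMX22}.

\begin{proposition}
\label{th:span}
Let $W=\spn\cE(\gamma)$. Then $\limsup\E\mu_i(W)\le(p^+)^i$ for all~$i$. If
$\gamma_1>0$ and $\eps>0$, it is exponentially likely that
$\mu_1(W)\ge p^--\eps$.
\end{proposition}

\begin{proof}
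Let $\Delta$ be the number of vectors minus $\dim W$, and let
$F_N(\gamma)=\E\Delta/N$. Adding, removing or replacing one vector changes
$\Delta$ by at most one. By the bounded differences inequality and Poisson tail
bounds, it is exponentially likely that $|\Delta/N-F_N|\le\eps$. Differentiating
the Poisson weights gives
\[
\partial_iF_N=\E\mu_i(W),\qquad
\partial_i\partial_lF_N=N\,\E\sum_\Lambda\mu_i(\Lambda)\mu_l(\Lambda).
\]
Here $\Lambda$ runs over the classes of vectors outside~$W$ that span the same
line in $\R^N/W$. The second matrix is positive semidefinite. So the $F_N$ are
convex and uniformly Lipschitz. Also $F_N(u,0,\dots,0)=u-1+e^{-u}$, and
\begin{equation}
\inf_{u\ge0}\,(u-1+e^{-u}-pu)=-g(p)\qquad(0\le p\le1).
\label{eq:legendre}
\end{equation}
Pass to any subsequence along which $F_N$ converges locally uniformly, and call
the limit~$\bar F$.

{\em Lower tail.} Let $0<\eta<\gamma_1$. Obtain $\cE(\gamma)$ from
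$\cE(\gamma-\eta e_1)$ by adding vectors of arity one, one at a time. Each of
them increases $\Delta$ with conditional probability equal to the $\mu_1$-measure
of the current span, which is at most $\mu_1(W)$. By Azuma's inequality, it is
exponentially likely that the total increase is at most
$\eta N(\mu_1(W)+\eps)$. Comparing this with the concentration of~$\Delta$, it is
exponentially likely that
\begin{equation}
\mu_1(W)\ge\bigl(\bar F(\gamma)-\bar F(\gamma-\eta e_1)\bigr)/\eta-2\eps .
\label{eq:lowertail}
\end{equation}

{\em Proof of $\bar F\ge F$.} Fix $p<1$ and put
$G(t)=\min_{u\ge0}\,[F_N(u,t\gamma_2,\dots,t\gamma_k)-pu]$. The minimum is
attained because $F_N\ge u-1$. At a minimizer, $\E\mu_1(W)\ge p$. Since
$\mu_i(W)\ge\mu_1(W)^i$, Jensen's inequality gives $\E\mu_i(W)\ge p^i$ there. The
function $G$ is Lipschitz, and so $G'(t)\ge\sum_{i\ge2}\gamma_ip^i$ almost
everywhere. By~\eqref{eq:legendre}, $G(0)=-g(p)$. Hence
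$F_N(\gamma)\ge G(1)+p\gamma_1\ge\sum_i\gamma_ip^i-g(p)$.

{\em Proof of $\bar F\le F$.} Let $\gamma$ be a point with positive coordinates
at which $\bar F$ is differentiable, and put $p=\partial_1\bar F(\gamma)$. By
convexity, $\E\mu_i(W)\to\partial_i\bar F(\gamma)$. Together
with~\eqref{eq:lowertail}, this gives $\mu_1(W)\to p$ in probability.

Suppose that a fresh vector of arity~$i$ lies in~$W$ but $e_{j_1}\notin W$. Then
$e_{j_1}$ lies in $W+\spn\{e_{j_2},\dots,e_{j_i}\}$ and not in~$W$. This event
has probability $o(1)$, because adding $i-1$ vectors to a Poisson sample with
mean $\gamma_1N$ changes its distribution by $o(1)$ in total variation. The same
holds for the other indices. So $\E\mu_i(W)=\E[\mu_1(W)^i]+o(1)$, that is,
$\partial_i\bar F(\gamma)=p^i$. The tangent inequality at~$\gamma$ now reads
\[
\bar F(\gamma)\le\bar F(u,0,\dots,0)-pu+\sum_i\gamma_ip^i\qquad(u\ge0).
\]
By~\eqref{eq:legendre}, $\bar F(\gamma)\le F(\gamma)$. Such points $\gamma$ are
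dense, so $\bar F\le F$ everywhere.

Thus $F_N\to F$ along the whole sequence. The first claim follows by convexity,
and the second from~\eqref{eq:lowertail} with small~$\eta$.
\end{proof}

We pass from subspaces to cones by replacing one vector at a time. This is the
device used by McDiarmid~\cite{McDiarmid81} to compare random orientations with
percolation, and the case of linear $\varphi$ is a relative of Winder's
formula~\cite{Winder66}.

\begin{proposition}
\label{th:half}
Fix finitely many vectors in~$\R^N$. Let $C$ be the cone they generate after
independent uniform sign changes, and let $W$ be the span of a uniformly random
subset of them. Then $\E\varphi(\mu(C))\le\E\varphi(\mu(W))$ for every
probability measure $\mu$ and every convex function~$\varphi$.
\end{proposition}

\begin{proof}
Let $K$ be a finitely generated cone and $a$ a vector. Put $K_\pm=K\pm\R_+a$ and
$K_0=K+\R a$. Then $K_+\cup K_-=K_0$ and, by convexity, $K_+\cap K_-=K$. So the
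numbers $\mu(K_+)$ and $\mu(K_-)$ lie between $\mu(K)$ and $\mu(K_0)$, and the
two pairs have equal sums. Hence
\[
\varphi(\mu(K_+))+\varphi(\mu(K_-))\le\varphi(\mu(K))+\varphi(\mu(K_0)).
\]
For each vector in turn, replace the random choice between two rays by the random
choice between $\{0\}$ and the whole line. The expectation never decreases.
\end{proof}

A coordinate $j$ is {\em frozen\/} by a set of vectors if their cone contains
both $e_j$ and~$-e_j$. A vector of the set is {\em frozen\/} if all its indices
are frozen, and {\em reversible\/} if its negative lies in the cone. Frozen
vectors are reversible. Adding up representations of $e_j$ and $-e_j$ shows that
they use only reversible vectors. So the reversible vectors alone freeze the same
coordinates as the whole set.

\begin{proposition}
\label{th:cone}
Let $\gamma_1>0$, $i\in[k]$ and $\eps>0$, and consider the vectors of arity~$i$
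in the sample $\cE(2\gamma)$. It is exponentially likely that at least
$(2\gamma_i(p^-)^i-\eps)N$ of them are frozen. W.h.p.\ at most
$(2\gamma_i(p^+)^i+\eps)N$ of them are reversible.
\end{proposition}

\begin{proof}
Let $C=\cone\cE(2\gamma)$. The distribution of the sample is invariant under sign
changes, and a random half of it is $\cE(\gamma)$. Apply
Proposition~\ref{th:half} with $\varphi(x)=x$ and with
$\varphi(x)=\max\{p^--\eps-x,0\}$. By Proposition~\ref{th:span} and Markov's
inequality, $\limsup\E\mu_i(C)\le(p^+)^i$, and it is exponentially likely that
$\mu_1(C)\ge p^--2\eps$.

Split the sample at random into $R$ groups, where $R$ is a large constant. Fix a
group and let $C'$ be the cone of the other groups. Applying the last statement
to $(1-1/R)\gamma$, it is exponentially likely that $\mu_1(C')\ge p^--3\eps$.
Suppose that a vector $a=\sum_l\xi_le_{j_l}$ of the group satisfies
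$-\xi_le_{j_l}\in C'$ for all~$l$. Then also
$\xi_le_{j_l}=a-\sum_{l'\ne l}\xi_{l'}e_{j_{l'}}\in C$, so $a$ is frozen. Given
$C'$, the number of such vectors of arity~$i$ is Poisson with mean
$2\gamma_iN\mu_1(C')^i/R$. Summing over the groups proves the first claim, since
$\eps$ is arbitrary.

By the Mecke formula and symmetry, the expected number of reversible vectors of
arity~$i$ is $2\gamma_iN\,\E\mu_i(C)$. If $p^-=p^+$, this matches the lower bound
just proved, and the second claim follows from Markov's inequality. Otherwise,
increase $\gamma_1$ slightly to a value at which $F$ is differentiable
in~$\gamma_1$. The maximizer becomes unique and is close to~$p^+$, and reversible
vectors stay reversible.
\end{proof}

\subsection{One Block Together with Single Coordinates}
\label{sec:one}

Let $0\le\beta<1$ and fix a block $U$ with $N=\lfloor\beta n\rfloor$ elements.
For $0<y\le1$ define
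\[
\phi_y(p)=\frac\alpha{2\beta}
\Bigl[\bigl((1-\beta)y+\beta p\bigr)^k-\bigl((1-\beta)y\bigr)^k\Bigr]-g(p).
\]
For $\beta=0$ we take the limit, $\phi_y(p)=\frac{\alpha k}2y^{k-1}p-g(p)$. Let
$p^-(y)$ and $p^+(y)$ be the least and the greatest maximizer of $\phi_y$ on
$[0,1]$. Every maximizer $p$ lies in $(0,1)$, and therefore satisfies
\begin{equation}
h(p)=\frac{\alpha k}2\bigl((1-\beta)y+\beta p\bigr)^{k-1}.
\label{eq:stat}
\end{equation}
The function $p^+$ is upper semicontinuous. It is non-decreasing, because
$\phi_{y'}-\phi_y$ is increasing in~$p$ for $y'>y$.

\begin{proposition}
\label{th:p}
If $\alpha<\alpha_k(\beta)$, then $p^+(y)<y$ for all $y\in(0,1]$. If
$\alpha>\alpha_k(\beta)$, then $p^-(y)>y$ for all $y<q(\alpha)$ sufficiently
close to~$q(\alpha)$.
\end{proposition}

\begin{proof}
Whenever $\rho(z)=\alpha$, integrating $\phi_z'$ gives
\begin{equation}
\phi_z(z)-\phi_z(zr)=zh(z)\,\Psi(z,\beta,r).
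\label{eq:phiPsi}
\end{equation}

Suppose that $p^+(y)\ge y$ for some~$y$. Being monotone, $p^+$ has a fixed point
$z\in[y,1]$. By~\eqref{eq:stat}, $\rho(z)=\alpha$, so $z\le q(\alpha)$.
By~\eqref{eq:phiPsi}, $\Psi(z,\beta,\cdot)\ge0$. Hence
$\Psi(q(\alpha),\beta,\cdot)\ge0$, which means that $\alpha\ge\alpha_k(\beta)$.

Now let $\alpha>\alpha_k(\beta)$ and $q=q(\alpha)$. Then $\Psi(q,\beta,r)>0$ for
$r<1$. For $p>q$ we have $\phi_q'(p)\le\frac{\alpha k}2p^{k-1}-h(p)<0$. So $q$ is
the only maximizer of~$\phi_q$, and $p^-(y)\to q$ as $y\to q$. If
$p=p^-(y)\le y<q$, then \eqref{eq:stat} gives $\rho(p)\ge\alpha$. This is
impossible for $p$ just below~$q$.
\end{proof}

A {\em literal\/} is a pair $(j,\pm)$ with $j\in[n]$, and $(j,+)$ and $(j,-)$ are
{\em complementary}. The row~\eqref{eq:row} has $k$ {\em slots}, which contain
the literals $(j_l,\sgn\xi_l)$. A set of rows of~$A$ is sign-consistent iff the
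set of its literals is closed under complements.

Call the $L=2(n-N)$ literals with $j\notin U$ {\em outer}. The distribution of
the rows is invariant under all permutations of the outer literals. We may
therefore draw the rows first, on anonymous outer literals, and decide afterwards
which pairs are complementary, by an independent uniform perfect matching. The
restrictions of the rows to~$U$ do not depend on this matching.

Give the outer literals independent uniform {\em labels\/} in $[0,1]$. Let $O(y)$
be the set of the $\lfloor yL\rfloor$ outer literals with the smallest labels.
Let $X(y)$ be the set of rows whose outer literals all lie in $O(y)$, and let
$S(y)=\cons_UX(y)$. These sets increase with~$y$. A row of $S(y)$ is
{\em frozen\/} if all its indices in~$U$ are frozen by the restrictions to~$U$ of
the rows of~$S(y)$.

\begin{proposition}
\label{th:counts}
Fix $y\in(0,1]$ and $\eps>0$, and put $w^\pm=(1-\beta)y+\beta p^\pm(y)$.
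\begin{itemize}
\item It is exponentially likely that $S(y)$ has at least
$(\alpha(w^-)^k-\eps)n$ frozen rows and contains at least $(yp^-(y)-\eps)L$
distinct outer literals.
\item W.h.p.\ $S(y)$ has at most $(\alpha(w^+)^k+\eps)n$ rows and contains at
most $(yp^+(y)+\eps)L$ distinct outer literals.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\beta>0$. The rows of $X(y)$ that have a slot in~$U$, restricted to~$U$,
form a sample $\cE(2\gamma)$ with
\[
\gamma_i=\frac\alpha{2\beta}\binom ki\beta^i\bigl((1-\beta)y\bigr)^{k-i}.
\]
The function maximized in~\eqref{eq:F} is then $\phi_y$. By~\eqref{eq:consU},
$S(y)$ consists of the rows with a reversible restriction, together with the rows
that have no slot in~$U$. By Proposition~\ref{th:cone}, up to an arbitrarily
small multiple of~$n$, the number of its rows with $i$ slots in~$U$ is bounded by
\[
\alpha n\binom ki(\beta p)^i\bigl((1-\beta)y\bigr)^{k-i}\qquad(0\le i\le k).
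\]
This is a lower bound on the frozen rows for $p=p^-(y)$, and an upper bound on
all rows for $p=p^+(y)$. For $\beta=0$, only the Poisson count with $i=0$ is
present. Summing over~$i$ gives the numbers of rows.

Summing with weights $k-i$ gives the number of outer slots. By~\eqref{eq:stat},
it equals $yLh(p)$ up to a similar error. Given the restrictions to~$U$ and the
numbers of slots, the outer slots are filled independently and uniformly from
$O(y)$. So they contain about $yL(1-e^{-h(p)})=ypL$ distinct literals. This count
is exponentially concentrated by the bounded differences inequality.
\end{proof}

We now generate the matching by the following procedure, adapted
from~\cite{Kim06}. Some outer literals will be declared {\em forbidden}. At all
times, $S$ denotes the result of applying $\cons_U$ to the rows with no forbidden
literal. Initially no literal is matched or forbidden. Repeat:
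\begin{enumerate}
\item Take the first unmatched outer literal, in a fixed order, that does not
occur in~$S$. If there is none, match the remaining literals uniformly at random
and stop.
\item Match it with the literal that has the largest label among the other
unmatched ones, and forbid the latter.
\end{enumerate}
Let $M$ be the number of unmatched literals. Let $z$ be the label of the last
forbidden literal, initially $z=1$, and let $s$ be the number of labels
below~$z$. Let $S^*$ be the final value of~$S$.

\begin{proposition}
\label{th:cutoff}
The procedure produces a uniform matching that is independent of the rows.
Moreover:
\begin{itemize}
\item[(a)] At all times $S=S(s/L)$, and $S$ contains at most $M$ distinct outer
literals. When Step~1 finds no literal, it contains exactly~$M$.
\item[(b)] If no row has a repeated index, $S^*$ is the greatest sign-consistent
set that is consistent in~$U$.
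\item[(c)] For every $\eps>0$, it is exponentially likely that
$|s/L-\sqrt{M/L}|\le\eps$ at all times.
\end{itemize}
\end{proposition}

\begin{proof}
Condition on the rows and on the identities and labels of the literals forbidden
so far. These data determine the choice in Step~1. By induction, the labels of
the unmatched literals are independent and uniform on $[0,z]$. So the partner in
Step~2 is uniform, which proves the first claim.

(a) The set $S$ only decreases, so it contains no matched literal. Every literal
with label at least~$z$ is matched, and every forbidden literal has label at
least~$z$. Hence $S\subseteq X(s/L)$, and no row of $X(s/L)$ has a forbidden
literal. This gives $S=S(s/L)$. The counts follow from the rule in Step~1.

(b) Let $J$ be sign-consistent and consistent in~$U$. If $J\subseteq S$, the
literal chosen in Step~1 does not occur in~$J$, so neither does its complement.
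By induction, $J\subseteq S^*$. The set $S^*$ is consistent in~$U$, and by~(a)
its outer literals are closed under complements.

(c) A step from $M$ to $M-2$ multiplies $z$ by the maximum of $M-1$ independent
uniform variables. So when $M$ literals are unmatched, $-\ln z$ is a sum of
independent exponential variables with means $1/(L-1),1/(L-3),\dots,1/(M+1)$. (If
the procedure stops early, extend the sequence by fresh variables.) The mean of
the sum is $\frac12\ln(L/M)+O(1/M)$. For any fixed $\eta>0$, Chernoff's bound and
a union bound make it exponentially likely that $|z-\sqrt{M/L}|\le\eta$ for all
$M\ge\eta^2L$. Smaller $M$ are covered by the monotonicity of~$z$. Finally, by
the Dvoretzky--Kiefer--Wolfowitz inequality, it is exponentially likely that
$|s/L-z|\le\eta$ at all times. Take $\eta$ small.
\end{proof}

\begin{proposition}
\label{th:barrier}
Let $y\in(0,1]$.
\begin{itemize}
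\item[(a)] If $p^-(y)>y$, it is exponentially likely that $S^*\supseteq S(y)$.
\item[(b)] If $p^+(t)<t$ for all $t\in[y,1]$, then w.h.p.\ $S^*\subseteq S(y)$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $\eps$ so small that $\sqrt{yp^-(y)-2\eps}-\eps>y$, and assume the
exponentially likely events of Propositions~\ref{th:counts}
and~\ref{th:cutoff}(c). As long as $s\ge yL$, we have $S\supseteq S(y)$, hence
$M\ge(yp^-(y)-\eps)L$. After one more step $M\ge(yp^-(y)-2\eps)L$, and so
$s>yL$ again. Thus $s$ never falls below~$yL$.

(b) By semicontinuity, $t^2-tp^+(t)\ge\eta$ on $[y,1]$ for some $\eta>0$. Take a
finite grid in $[y,1]$ that contains both endpoints and has mesh at most~$\eps$.
W.h.p.\ Proposition~\ref{th:cutoff}(c) holds, and the upper bounds of
Proposition~\ref{th:counts} hold at all grid points. Suppose that $s>yL$ when the
procedure stops, and let $t$ be the first grid point with $t\ge s/L$. By
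Proposition~\ref{th:cutoff}(a), $M/L\le t^2-\eta+\eps$. By
Proposition~\ref{th:cutoff}(c), $\sqrt{M/L}\ge t-2\eps$. For small~$\eps$ this is
a contradiction.
\end{proof}

\begin{proposition}
\label{th:small}
\leavevmode
\begin{itemize}
\item[(a)] There is $\delta>0$ such that w.h.p.\ every non-empty set of at most
$\delta n$ rows of~$A$ has an index that occurs in exactly one of them.
\item[(b)] If $\alpha<\alpha_k(1)/2$, then w.h.p.\ the rows of~$A$ are linearly
independent.
\end{itemize}
\end{proposition}

\begin{proof}
(a) A set of $r$ rows without such an index uses at most $v=\lfloor kr/2\rfloor$
indices. For $r\le\delta n$, the expected number of these sets is at most
\[
\frac{(\alpha n)^r}{r!}\binom nv\Bigl(\frac vn\Bigr)^{kr}
\le\bigl(C(r/n)^{k/2-1}\bigr)^r,
\]
where $C$ depends only on $k$ and~$\alpha$. Since $k\ge3$, the sum over
$1\le r\le\delta n$ tends to zero for small~$\delta$.

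(b) Apply Proposition~\ref{th:span} with $N=n$ and $\gamma=(0,\dots,0,\alpha)$.
By Proposition~\ref{th:curve}(a), $p^+=0$. By the Mecke formula, the expected
number of rows that lie in the span of the others is $o(n)$. No index occurs in
exactly one of these rows, so by~(a) there are w.h.p.\ none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $U$ be a subset, with $\lfloor\beta n\rfloor$ elements, of a block of~$\cB$.
By Proposition~\ref{th:cutoff}(b), $\cons_\cB[m]\subseteq S^*$. By
Propositions~\ref{th:p}, \ref{th:counts} and~\ref{th:barrier}(b), for any fixed
$y,\eps>0$ we have $|S^*|\le(\alpha y^k+\eps)n$ w.h.p. A sign-consistent set has
no index that occurs exactly once. For small $y$ and~$\eps$,
Proposition~\ref{th:small}(a) therefore gives $S^*=\emptyset$.
\end{proof}

\subsection{Small Autarkies}

From now on, $\alpha>\rho(q_0)$ and $q=q(\alpha)$. Let $K$ be the greatest set of
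rows whose literals are closed under complements. For the matrix~$A$, this is
$\cons[m]$. The {\em degree\/} $d_t$ of a literal~$t$ is its number of
occurrences in~$K$, and $\bar t$ denotes its complement.

For $U=\emptyset$, the procedure of \S\ref{sec:one} returns~$K$. In this case
$p^\pm(y)=1-\exp(-\alpha ky^{k-1}/2)$, which exceeds~$y$ just below~$q$ and is
less than~$y$ above~$q$. By Proposition~\ref{th:barrier}, w.h.p.\
$X(q-\eps)\subseteq K\subseteq X(q+\eps)$ for every small fixed~$\eps$. These two
sets differ by $O(\eps)n$ rows. In $X(q)$, the numbers of occurrences of the
literals of $O(q)$ are asymptotically Poisson with mean~$h(q)$. We recover the
known~\cite{Molloy05} description of~$K$: w.h.p.\
\begin{equation}
|K|=(\alpha q^k+o(1))n,\qquad \nu=(2q^2+o(1))n,\qquad
\frac{\nu_1}\nu=\frac{(1-q)h(q)}q+o(1).
\label{eq:core}
\end{equation}
Here $\nu$ is the number of literals occurring in~$K$, and $\nu_1$ is the number
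of those with degree one.

We borrow a notion from satisfiability~\cite{Kullmann00}.

\begin{definition}
An {\em autarky\/} is a set $T$ of literals occurring in~$K$, no two of them
complementary, such that every row of~$K$ that contains the complement of a
member of~$T$ also contains a member of~$T$. It is {\em irredundant\/} if
$T\setminus\{t\}$ is not an autarky for any $t\in T$.
\end{definition}

\begin{proposition}
\label{th:autarky}
There is $\delta>0$ such that w.h.p.\ no irredundant autarky has size between
$\ln n$ and $\delta n$.
\end{proposition}

\begin{proof}
We work in the unrestricted model. Condition on which rows belong to~$K$, on the
other rows, on the set of literals occurring in~$K$, and on the multiset of their
degrees. Any other way of filling the $Z=k|K|$ slots of~$K$ with the same set of
literals leaves $K$ unchanged. Indeed, the elimination of the other rows depends
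only on which literals occur. So the degrees are assigned to the $\nu$ literals
by a uniform permutation, and the occurrences are then placed uniformly in the
slots.

W.h.p.\ \eqref{eq:core} holds and $\sum_td_t^2=O(n)$, and we assume both. By the
Cauchy--Schwarz inequality, any $\delta n$ literals have total degree at most
$\eta Z$, where $\eta=O(\sqrt\delta)$.

Let $T$ be an irredundant autarky of size $u\le\delta n$, and put
$v=\sum_{t\in T}d_{\bar t}$. For each $t\in T$, some row contains $t$, no other
member of~$T$, and the complement of a member of~$T$. These $u$ rows are
distinct. So we can choose one occurrence of each $t\in T$ and pair these with
distinct occurrences of complements, such that each pair shares a row. Each of
the other $v-u$ occurrences of complements shares a row with some member of~$T$.

Given $T$ and the degrees, the pairs can be chosen in
$u!\binom vu\prod_{t\in T}d_t$ ways. Place all occurrences of members of~$T$
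first, and then the occurrences of their complements one at a time. At least
$(1-2\eta)Z$ slots are free at every step. So a given choice of pairs succeeds
with probability at most
\[
\Bigl(\frac{k-1}{(1-2\eta)Z}\Bigr)^u\sigma^{2(v-u)},\qquad\text{where }
\sigma^2=\frac{k\eta}{1-2\eta}.
\]
Put $\psi(d)=(1+\sigma)^d\sigma^{d-1}$. By the binomial theorem,
\[
\binom vu\sigma^{2(v-u)}\le(1+\sigma)^v\sigma^{v-u}=\prod_{t\in T}\psi(d_{\bar t}).
\]
The $2u$ degrees involved are sampled without replacement. With
$\Sigma=\sum_t\psi(d_t)$, summed over the $\nu$ literals, this gives
\[
\E\prod_{t\in T}d_t\,\psi(d_{\bar t})\le\Bigl(\frac{Z\Sigma}{(\nu-2u)^2}\Bigr)^u .
\]
There are at most $\nu^u/u!$ candidate sets~$T$. So the expected number of
irredundant autarkies of size~$u$ is at most
\[
\Bigl[\frac{k-1}{1-2\eta}\cdot\frac\Sigma\nu\cdot\Bigl(1-\frac{2u}\nu\Bigr)^{-2}\Bigr]^u .
\]
For small $\sigma$ we have $\Sigma\le\nu_1+O(\sigma)\nu$. By \eqref{eq:core}
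and~\eqref{eq:subcrit}, if $\delta$ is small, the bracket is at most a constant
less than one. Summing over $u\ge\ln n$ completes the proof.
\end{proof}

\subsection{Exponentially Many Blocks}

Let $0<\beta<1$ and $\alpha>\alpha_k(\beta)$. We first show that a single block
does little, even after a few rows chosen by an adversary are deleted.

\begin{proposition}
\label{th:robust}
For every $\eps>0$ there is $c>0$ such that, for large~$n$ and every block $U$
with $\lfloor\beta n\rfloor$ elements, the following holds with probability at
least $1-e^{-cn}$. For every set $D$ of at most $\ln^2n$ rows of~$A$, there are
sets of rows $J'\subseteq J$ such that
\begin{itemize}
\item $J$ is sign-consistent and disjoint from~$D$,
\item $|J'|\ge(\alpha q^k-\eps)n$,
\item every index in~$U$ that occurs in~$J'$ is frozen by the vectors $a_i^U$,
$i\in J$.
\end{itemize}
\end{proposition}

\begin{proof}
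First let $D=\emptyset$. By Proposition~\ref{th:p}, we can choose $y<q$ with
$p^-(y)>y$ and $\alpha y^k>\alpha q^k-\eps/2$. Take $J=S^*$, and let $J'$ be the
set of frozen rows of $S(y)$. By Propositions~\ref{th:counts},
\ref{th:cutoff}(b) and~\ref{th:barrier}(a), these sets fail to have the required
properties with probability at most $e^{-c'n}$. By symmetry, $c'>0$ does not
depend on~$U$.

By the Mecke formula, the expected number of sets $D$ such that the case just
proved fails for the matrix without the rows~$D$ is at most
\[
\sum_{d\le\ln^2n}\frac{(\alpha n)^d}{d!}\,e^{-c'n}=e^{-c'n+o(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Enlarging blocks can only shrink $\cons_\cB[m]$, so we may assume that every
block has exactly $\lfloor\beta n\rfloor$ elements. Take $\delta$ from
Proposition~\ref{th:autarky} and put $\eps=\delta/(2k)$. Take $c$ from
Proposition~\ref{th:robust} and put $\kappa=c/2$. W.h.p.\ all of the following
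hold: the conclusion of Proposition~\ref{th:autarky}, the conclusion of
Proposition~\ref{th:robust} for every $U\in\cB$, the bound
$|K|\le(\alpha q^k+\eps)n$, and the bound $\ln n$ on the number of non-zero
entries in each column of~$A$.

Let $T$ be an autarky of maximum size subject to $|T|\le\delta n$. It may be
empty. Let $I$ be the set of rows of~$K$ that contain no member of~$T$. By the
definition of an autarky, these rows contain no index of~$T$ at all. We show that
$I$ is large and $\cB$-consistent.

Delete literals from $T$ one at a time, keeping it an autarky, until an
irredundant autarky $T_0$ remains. Then $|T_0|<\ln n$. So the set $D$ of rows
that contain a member of~$T_0$ has at most $\ln^2n$ elements. We claim that
\begin{equation}
\text{every sign-consistent set $J$ disjoint from $D$ is contained in $I$.}
\label{eq:JinI}
\end{equation}
Indeed, $J\subseteq K$. Put the deleted literals back in reverse order, obtaining
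autarkies $T_l=T_{l-1}\cup\{t_l\}$. Suppose that $J$ contains no member
of~$T_{l-1}$. A row of~$K$ that contains $\bar t_l$ contains a member of~$T_l$.
This member is not~$t_l$, because indices in a row are distinct. So $\bar t_l$
does not occur in~$J$, and by sign consistency neither does~$t_l$. This
proves~\eqref{eq:JinI} by induction.

Suppose that $I$ is not consistent in some $U\in\cB$, and let $d$ be a vector
that shows this. We may assume that every index in the support of~$d$ occurs
in~$I$. The set
\[
T_d=\{\,(j,-\sgn d_j)\mid d_j\ne0\,\}
\]
is non-empty and shares no index with~$T$. If a row $i\in I$ contains the
complement of a member of~$T_d$, then one term of $a_i^Td$ is positive. As
$a_i^Td\le0$, another term is negative, so the row contains a member of~$T_d$.
Therefore $T\cup T_d$ is an autarky.

Take the sets $J'\subseteq J$ of Proposition~\ref{th:robust} for $U$ and~$D$.
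By~\eqref{eq:JinI}, $a_i^Td\le0$ for all $i\in J$. Hence $d_j=0$ for every index
$j$ frozen by the vectors $a_i^U$, $i\in J$. So no index of $T\cup T_d$ occurs
in~$J'$. Each of these indices occurs in~$K$, and thus
\[
|T\cup T_d|\le k\,|K\setminus J'|\le2k\eps n=\delta n .
\]
This contradicts the choice of~$T$. We conclude that
$I\subseteq\cons_\cB[m]\subseteq K$.

Finally, apply Proposition~\ref{th:robust} once more, to a single block and with
an arbitrarily small $\eps'>0$. By~\eqref{eq:JinI}, w.h.p.\
$|I|\ge(\alpha q^k-\eps')n$. Together with~\eqref{eq:core}, this proves the
theorem.
\end{proof}

\end{document}
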